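# A Counting Proof of the Mistake Bound for Multiplicative Adaptive User Preference Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen's algorithm MA learns a linear classifier $(\mathbf q,0)$ over $[0,1]^n$, where $\mathbf q$ is non-negative with $m$ non-zero components, with $O(m\log n)$ classification errors. Its analysis, like Littlestone's analysis of algorithm Winnow, follows the total weight of the query vector as it rises and falls. In this paper the bound is obtained by adding up the scores of the false positives. Each increase of a weight contributes at most a geometric series to that sum, so no potential function is needed. The proof covers every non-negative initial query vector and every updating function for which Chen's bound is defined, and it gives smaller constants. It is also shown that the published inequality needs a normalization of $\mathbf q$. With that normalization it follows exactly as printed.

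## 1 Introduction

Suppose that a user wants precisely those documents that contain at least one of $m$ index terms, out of a vocabulary of $n$. A retrieval system does not know these terms. It scores documents with a query vector and corrects the vector whenever the user points out an error. The question is how many corrections are needed.

For binary documents, algorithm Winnow [Littlestone, (1988)] needs $O(m\log n)$. Littlestone's argument, the simplest one known to us, first counts the promotions. It then estimates how much the total weight rises in a promotion and how much it falls in a demotion, sums these estimates over time, and uses non-negativity to solve for the number of demotions. More elaborate potential functions handle changing targets [Auer and Warmuth, (1998)] and wider families of updates [Grove *et al.*, (2001)].

Algorithm MA [Chen, (2001, 2004)] extends Winnow to real-valued documents, general updating functions, and initial weights that may be zero. Its mistake bound, Theorem 3.3 of [Chen, (2004)], is the main theorem of that work. The proof there adapts the total weight argument, and in addition keeps count of the zero components at each promotion.

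The contribution of this paper is a direct proof of that theorem in a sharper form. It rests on one observation: *an amount $x$ added to a weight contributes at most $x+x/(1+a)+x/(1+a)^2+\cdots$ to the scores of all later false positives*, where $1+a$ is the smallest updating factor. This series replaces the estimate for the fall of the total weight, the telescoping, and the step-by-step count of zero components.

The count of promotions and the estimate of what one promotion adds are Littlestone's ideas, adapted to real values by Chen, and both are proved again below. Paying for later steps with earlier deposits is the accounting method of amortized analysis [Tarjan, (1985)]. The proof uses no outside result.

Section 2 fixes the model, and Section 3 contains the whole proof. Section 4 derives the inequality in its published form and shows why its literal statement needs a correction. Section 5 compares the arguments.

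## 2 Vector Space and User Preference

A document is a vector $\mathbf d\in[0,1]^n$, and it *contains* term $i$ if $d_i\ne0$. The user's preference is a linear classifier $(\mathbf q,0)$, where $\mathbf q$ is non-negative with $m\ge1$ non-zero components. This means that $\mathbf d$ is relevant exactly when $\mathbf q\cdot\mathbf d>0$. Call $i$ a *target term* if $q_i>0$. A document is then relevant if and only if it contains a target term.

**Definition 2.1** [Chen, (2004)]. *Let $0<\delta\le1$. A collection is indexed with threshold $\delta$ if every non-zero component of every document is at least $\delta$.*

Throughout, the collection is indexed with threshold $\delta$.

## 3 Classification Errors of the Multiplicative Adaptive Algorithm

As in Chen's analysis, each step of feedback supplies one counterexample to the current classification.

**Algorithm** $MA(\mathbf q_0,f,\theta)$:

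(i) *Inputs: a non-negative vector $\mathbf q_0$, a non-decreasing function $f:[0,1]\to[0,\infty)$ with $f(\delta)>0$, and a threshold $\theta>0$. Set $\mathbf w=\mathbf q_0$.*

(ii) *Classify a document $\mathbf d$ as relevant if and only if its score $\mathbf w\cdot\mathbf d$ exceeds $\theta$.*

(iii) *On receiving a misclassified document $\mathbf d$, do the following for each term $i$ that it contains, and return to (ii):*

- *if $w_i=0$, set $w_i=1$;*
- *multiply $w_i$ by $1+f(d_i)$ if $\mathbf d$ is relevant, and divide it by $1+f(d_i)$ otherwise.*

An error on a relevant document is a *promotion*, and its score is at most $\theta$. An error on an irrelevant document is a *demotion*, and its score is at least $\theta$. Scores are always taken before the update.

Write $a=f(\delta)$ and $b=f(1)$, so that $a\le f(d_i)\le b$ whenever $d_i\neq0$. The initial vector enters through three numbers:

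- $\sigma$ = the sum of the initial weights;
- $z$ = the number of non-target terms with initial weight zero, so that $z\le n-m$;
- $s$ = the least initial weight of a target term, a zero being counted as $1$.

Finally, put
$$\ell=1+\Big\lfloor \log_{1+a}\max\Big\{1,\frac{\theta}{s\delta}\Big\}\Big\rfloor .$$
Let $u$ and $v$ be the numbers of promotions and demotions in any finite run.

**Lemma 3.1.** $u\le m\ell$.

**Proof.** A target term is never demoted. Once it has taken part in $\ell$ promotions, its weight is at least $s(1+a)^\ell>\theta/\delta$, and no document containing it is misclassified again. Every promotion involves one of the $m$ target terms. □

**Theorem 3.2.** *The number $T=u+v$ of classification errors of algorithm MA satisfies*
$$T\le\frac{(1+a)\,[\sigma+(1+b)z]}{a\theta}+\Big(1+\frac{b(1+a)}{a\delta}\Big)u,\qquad\text{where } u\le m\ell. \tag{1}$$

**Proof.** Keep the weight of each non-target term as a sum of *deposits*. The initial weight is one deposit, and every increase is a new deposit. A demotion containing term $i$ divides each existing deposit of that term by $1+f(d_i)$.

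The initial deposits total at most $\sigma$. Each of the $z$ zero weights becomes positive at most once, by a deposit of at most $1+b$. All other deposits are made when positive weights are promoted, and in one promotion they total at most
$$\sum_{d_i\ne0}f(d_i)\,w_i\le\frac b\delta\,\mathbf w\cdot\mathbf d\le\frac{b\theta}{\delta}.$$

Now add up the scores of the demotions. They consist entirely of contributions from deposits, because an irrelevant document contains no target term. Whenever a deposit contributes, it gives at most its current value, since $d_i\le1$, and is then divided by at least $1+a$. A deposit of original size $x$ therefore contributes at most $x\sum_{j\ge0}(1+a)^{-j}=x(1+a)/a$ in all. Hence
$$v\theta\;\le\sum_{\text{demotions}}\mathbf w\cdot\mathbf d\;\le\;\frac{1+a}{a}\Big(\sigma+(1+b)z+\frac{b\theta}{\delta}\,u\Big).$$
Divide by $\theta$ and add $u$. □

In particular, fix $f$ and $\delta$, let $n\ge 2$, and choose $\theta=n/m$. If $\sigma=O(n)$ and $s\ge n^{-O(1)}$, then the first term of (1) is $O(m)$ and $\ell=O(\log n)$. Thus
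$$T=O(m\log n).$$
This includes the two standard initial vectors $(0,\dots,0)$ and $(1,\dots,1)$.

## 4 The Published Form of the Bound

Let $\beta$ be the least positive component of $\mathbf q$, and let $L=\log_{1+a}\frac{\theta}{\beta\delta}$. In our notation, Theorem 3.3 of [Chen, (2004)] asserts
$$T\le\frac{[(1+b)(n-m)+\sigma](1+a)(1+\delta)}{a\theta}+\Big(\frac{(1+b)(1+a)(1+\delta)}{a\delta}+1\Big)mL. \tag{2}$$

This cannot hold without a convention on $\beta$. Multiplying $\mathbf q$ by a positive constant changes neither the classifier $(\mathbf q,0)$ nor the run, yet a large constant makes the right side of (2) negative. By the same invariance, every instance can be scaled to satisfy condition (a) below. That condition therefore excludes no user preference and no input of the algorithm.

**Corollary 4.1.** *Inequality (2) holds under any one of the following conditions:*

(a) *$\mathbf q$ is scaled so that $\beta\le\min\{s,\theta/\delta\}/(1+a)$;*

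(b) *$\beta\le s$ and $L\ge1/\delta$;*

(c) *the run has at most $mL$ promotions.*

**Proof.** Under (a) we have $\ell\le L$, and under (b) we have $\ell\le L+1\le(1+\delta)L$. In all three cases, therefore, $0\le u\le(1+\delta)mL$. Substitute this in (1), and use $z\le n-m$ and
$$1+\frac{b(1+a)}{a\delta}\le\frac{(1+b)(1+a)}{a\delta}. \qquad\square$$

For the two standard initial vectors and any $\mathbf q\in[0,1]^n$, condition (b) gives (2) without rescaling as soon as $\theta\ge\delta(1+a)^{1/\delta}$. Condition (c) is the conclusion of Chen's Lemma 3.2, on which the published proof depends. The corollary thus also covers every run to which that proof could apply.

The following examples show that the qualifications above cannot simply be dropped. All have $f\equiv1$, $\delta=\beta=1$ and $\theta=n/m$, and $N$ is an arbitrary positive integer.

- *Rounding.* For $n=m=1$ and $\mathbf q_0=(0)$, the right side of (2) is $0$, but the document $(1)$ is misclassified. So the normalization $\beta=1$ is not sufficient.
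- *Initial weights.* Let $\mathbf q=(1,0)$. From $\mathbf q_0=(2^{-N},1)$, the document $(1,0)$ can be misclassified $N$ times, so the bound must depend on $s$. From $\mathbf q_0=(1,2^{N+1})$, the same is true of the document $(0,1)$. So the estimate $O(m\log n)$ also requires a restriction on $\sigma$.
- *Updates without errors.* Let $\mathbf q=(1,0)$ and $\mathbf q_0=(1,1)$. If correctly classified documents also caused updates, then $N+1$ presentations of $(1,1)$ could be followed by $N$ errors on $(0,1)$. So the theorem must be read as a statement about feedback by counterexamples.

## 5 Concluding Remarks

The mistake bound of algorithm MA follows from a count of promotions and one geometric series. Nothing is lost in the constants. For $\delta=1$, $f\equiv\alpha-1$, $\mathbf q_0=(1,\dots,1)$ and $\theta\ge1$, Theorem 3.2 gives
$$T\le\frac{\alpha}{\alpha-1}\cdot\frac n\theta+m(\alpha+1)(1+\log_\alpha\theta).$$
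This is exactly Littlestone's bound for Winnow as stated in Theorem 2 of [Khardon *et al.*, (2005)]. Our proof permits either classification of a score equal to $\theta$.

The deposit argument and the total weight argument express the same fact, namely that demotions consume weight which was supplied earlier. The former sums over deposits, and the latter over time. For binary Winnow the classical proof is already short, and the saving is modest. The saving is larger for algorithm MA, where real values, unequal factors and zero initial weights are all handled by the same series.

The proof also shows that $b/\delta$ in (1) may be replaced by $\sup_{\delta\le x\le1}f(x)/x$. For the linear updating function $f(x)=\alpha x$, this replaces $\alpha/\delta$ by $\alpha$. We leave open the exact worst-case number of errors for a given non-constant $f$.

## Bibliography

Auer, P. and Warmuth, M.K. (1998). Tracking the best disjunction, *Machine Learning*, **32**, pp. 127-150.

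Chen, Z. (2001). Multiplicative adaptive algorithms for user preference retrieval, *Proc. COCOON 2001*, Lecture Notes in Computer Science 2108, Springer-Verlag, pp. 540-549.

Chen, Z. (2004). Multiplicative adaptive user preference retrieval and its applications to Web search, Chapter 15 of *Computational Web Intelligence*, World Scientific.

Grove, A.J., Littlestone, N. and Schuurmans, D. (2001). General convergence results for linear discriminant updates, *Machine Learning*, **43**, pp. 173-210.

Khardon, R., Roth, D. and Servedio, R.A. (2005). Efficiency versus convergence of Boolean kernels for on-line learning algorithms, *J. Artificial Intelligence Research*, **24**, pp. 341-356. arXiv:1109.2141.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning*, **2**, pp. 285-318.

Tarjan, R.E. (1985). Amortized computational complexity, *SIAM J. Algebraic and Discrete Methods*, **6**, 2, pp. 306-318.
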